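# Cascaded Variances: The Exact Minimax Regret of Risk-Sensitive Reinforcement Learning at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of episodic tabular reinforcement learning under the entropic risk measure, including its leading constant, for every risk parameter $\beta\in\mathbb R$. With $S$ states, $A$ actions, horizon $H$, $K$ episodes and failure probability $\delta$, it is asymptotic to
$$\sqrt{2S(A-1)\,\Sigma^*_\beta\,K\log(1/\delta)},$$
where $\Sigma^*_\beta$ is built from explicit quantities that we call cascaded variances. The formula is exact when first $K\to\infty$ and $\delta\to0$ at any subexponential rate, and then $S$ and $H/\log S$ grow. At $\beta=0$ it reads $\sqrt{S(A-1)H^3K\log(1/\delta)/6}$, which appears to be the first sharp minimax constant for standard tabular reinforcement learning. One algorithm attains the sharp constant simultaneously at every level of the optimal value, and the same constant governs PAC learning.

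## 1 Introduction

In risk-sensitive reinforcement learning (RL) with the entropic risk measure, an agent in an unknown Markov decision process (MDP) seeks a policy $\pi$ that maximizes
$$V^\pi=\frac1\beta\log\mathbb E_\pi e^{\beta R},\tag{1}$$
where $R$ is the total reward of an episode. Positive $\beta$ expresses a taste for risk and negative $\beta$ an aversion to it. The limit $\beta=0$ is the usual expected return.

The central statistical question about (1) is how much a given attitude to risk costs in regret. Fei et al. (2020, 2021) gave upper and lower bounds that are exponential in $|\beta|H$, with different exponents. Fei and Xu (2022) asked how the cost depends on the MDP and answered in terms of *cascaded gaps*. Their upper and lower bounds also differ by an exponential factor. Even at $\beta=0$, the minimax regret is known only up to a constant, and the last logarithmic factor was removed only recently (Zamir et al., 2026).

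This leaves two questions: 1) what exactly is the minimax regret, as a function of $\beta$, $H$, $S$ and $A$; and 2) which feature of an MDP produces it?

We answer both when the failure probability $\delta$ tends to zero, however slowly. This includes the customary choice $\delta=1/K$. The regret comes from $S(A-1)$ competing gambles at each step. The difficulty of a gamble depends on the probability of reaching it, the reward collected before it, and the reward still at stake. The largest variance these three ingredients allow is the *cascaded variance* of the step. At the two ends of the risk scale, the minimax regret is asymptotic to
$$\sqrt{\tfrac16S(A-1)H^3K\log\tfrac1\delta}\quad(\beta=0),\qquad
\frac{e^{|\beta|H/2}}{|\beta|}\sqrt{\tfrac12S(A-1)HK\log\tfrac1\delta}\quad(|\beta|H\to\infty).\tag{2}$$
Our formula also covers every intermediate $\beta$.

**Contributions.**

1. We introduce cascaded variances. We show that a conditional logarithmic barrier explores any MDP at a cost of $S(A-1)$ times their sum.
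2. We give an algorithm with a non-asymptotic regret bound whose leading constant is explicit and adapts to the unknown optimal value.
3. We prove a lower bound with the same constant, uniformly in $\beta$, in $A\ge2$ and in the optimal value. It also applies to PAC learning.

The results are statistical. The algorithm enumerates policies, and its lower-order terms are large. We do not determine the constant for fixed $\delta$ or for expected regret.

**Notation.** Let $[n]=\{1,\dots,n\}$ and $D=HSA$. The letter $C$ denotes a universal constant that may change between occurrences. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$.

## 2 Related Works

The objective (1) goes back to Howard and Matheson (1972). Fei et al. (2020) gave the first regret bounds for it, including a lower bound with exponent $|\beta|H/2$. Fei et al. (2021) proved the upper bound $\widetilde O\big(\frac{e^{|\beta|H}-1}{|\beta|}\sqrt{H^2S^2AK}\big)$. Later work gave gap-dependent bounds (Fei and Xu, 2022), problem-dependent bounds (Hu and Leung, 2023), and a lower bound involving $S$ and $A$ (Liang and Luo, 2024). Essakine and Vernade (2026) obtained the tight exponential dependence for best-policy identification. None of these results identifies a leading constant.

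For risk-neutral RL, the order $\sqrt{H^3SAK}$ was established up to logarithms by Azar et al. (2017), Domingues et al. (2021) and Zhang et al. (2024). Lee and Oh (2026) bound the whole distribution of regret up to logarithms. The closest result is that of Zamir et al. (2026). They prove expected regret $O(\sqrt{H^3SAK})$ for large $K$, and PAC complexity $O(H^3SA\log(1/\delta)/\epsilon^2)$ in a range of parameters.

Several of our tools have precedents.

- Trading estimated regret against estimation error follows Abe and Long (1999) and Foster et al. (2021).
- Logarithmic barriers on occupancy measures appear in Lee et al. (2020).
- Policy elimination with rare transitions sent to an absorbing state follows Qiao et al. (2022). Our confidence levels vary with the sample size as in Audibert and Bubeck (2009).
- Our estimator is a least-mean-squares filter. Its analysis is a stochastic form of the energy argument of Hassibi et al. (1996).
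- The lower bound refines the tree construction of Domingues et al. (2021) and uses a standard change of measure.

The new ingredients are the cascaded variances, the pair of inequalities in Facts 2 and 3, and instances on which these inequalities are asymptotically tight.

## 3 Preliminaries

### 3.1 Episodic MDPs

There are $S\ge2$ states, $A\ge2$ actions, and $K$ episodes of $H$ steps. Every episode starts in a fixed state $s_1$. For a triple $z=(h,s,a)$, taking action $a$ in state $s$ at step $h$ leads to $s'\sim P_z$ and pays a deterministic reward $r(z,s')\in[0,1]$. The agent knows neither $P$ nor $r$.

Rewards of the form $r_h(s,a)$, as in Fei and Xu (2022), are a special case. Conversely, our hard instances take that form after one step is added. In particular, the first formula in (2) holds under both conventions.

### 3.2 Risk-Sensitive RL

Let $u(x)=(e^{\beta x}-1)/\beta$, with $u(x)=x$ at $\beta=0$, and let $U=u(H)$. The function $u$ is increasing and satisfies
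$$u(x+y)=u(x)+e^{\beta x}u(y).\tag{3}$$
Put $J^\pi=\mathbb E_\pi u(R)$, so that $V^\pi=u^{-1}(J^\pi)$. The finite set $\Pi$ of deterministic Markov policies contains an optimal policy $\pi^*$, with values $J^*$ and $V^*$. An agent that plays $\pi^1,\dots,\pi^K\in\Pi$ has regret
$$\mathcal R(K)=\sum_{k\in[K]}(V^*-V^{\pi^k}).$$

A *mixture* is a distribution $p$ on $\Pi$. Its values are $J^p=\mathbb E_{\pi\sim p}J^\pi$ and $V^p=u^{-1}(J^p)$. We study two minimax quantities.

- $\mathcal R^*(K,\delta)$ is the infimum of all $x$ for which some algorithm has $\mathbb P(\mathcal R(K)>x)\le\delta$ on every MDP.
- $\mathcal G^*(K,\delta)$ is the infimum of all $x$ for which some algorithm, after $K$ episodes, returns a mixture $p$ with $\mathbb P(V^*-V^p>x)\le\delta$ on every MDP.

The *high-confidence limit* means that $K\to\infty$, $\delta\to0$ and $\log(1/\delta)=o(K)$, with $\beta,H,S,A$ fixed.

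## 4 Cascaded Variances

### 4.1 Definition and Normalization

Let $c_h=H-h+1$ be the reward still at stake at step $h$. A *gamble at step $h$* is a triple $(q,\rho,y)$ with
$$q\in[0,1],\qquad\rho\in[0,h-1],\qquad y\in[x_-,x_+],\qquad\text{where } x_-=u(\rho),\ x_+=u(\rho+c_h).$$
It describes a state that is reached with probability $q$ and past reward $\rho$. From there the agent wins or loses the whole stake, with conditional expected utility $y$.

The gamble is *compatible* with an overall expected utility $m\in[0,U]$ if
$$qy\le m\qquad\text{and}\qquad q(U-y)\le U-m.$$
Define
$$w_h(m)=\max\big\{q(y-x_-)(x_+-y):(q,\rho,y)\text{ is compatible with }m\big\}.\tag{4}$$
For $v\in[0,H]$, the *cascaded variances* and their sums are
$$\sigma_h^2(v)=e^{-2\beta v}\,w_h(u(v)),\qquad\Sigma_\beta(v)=\sum_{h\in[H]}\sigma_h^2(v),\qquad\Sigma^*_\beta=\max_v\Sigma_\beta(v).$$
The factor $e^{-2\beta v}=u'(v)^{-2}$ converts utility back into reward. As with cascaded gaps, the past reward enters multiplicatively, since $x_+-x_-=e^{\beta\rho}u(c_h)$.

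**Fact 1.**

(a) *We have $m(U-m)=w_1(m)\ge w_2(m)\ge\dots\ge w_H(m)$, and each $w_h$ is $U$-Lipschitz.*

(b) *We have $\sum_hw_h(m)\ge Hw_1(m)/32$.*

(c) *Each $\sigma_h^2(v)$ is unchanged when $(\beta,v)$ is replaced by $(-\beta,H-v)$.*

(d) *We have $\Sigma_0^*=H(H+1)(2H+1)/24$. If $|\beta|H\ge2$, then*
$$\Big(H-\frac4{|\beta|}\Big)\frac{e^{|\beta|H}}{4\beta^2}\le\Sigma^*_\beta\le H\,\frac{e^{|\beta|H}}{4\beta^2}.$$

*Proof.* (a) For fixed $\rho$ and $y\in(0,U)$, the best choice is
$$q=\min\{1,\ m/y,\ (U-m)/(U-y)\}.\tag{5}$$
Since $(y-x_-)(x_+-y)\le y(U-y)$, the objective in (4) is then $U$-Lipschitz in $m$ and at most $m(U-m)$. Equality holds for $h=1$ and $y=m$. Monotonicity holds because every subinterval of $[0,H]$ of length $c_{h+1}$ lies in one of length $c_h$.

(b) At least $H/2$ steps have $c_h\ge H/2$. For such a step, either $\rho=0$ or $\rho=h-1$ gives $x_+-x_-\ge U/2$. Taking $y$ to be the midpoint and $q=m(U-m)/U^2$ gives $w_h\ge w_1/16$.

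(c) We have $u_{-\beta}(H-x)=e^{-\beta H}(u_\beta(H)-u_\beta(x))$. This reflection maps gambles to gambles, exchanges the two compatibility conditions, and multiplies variances by $e^{-2\beta H}$. The normalization cancels that factor.

(d) At $\beta=0$ we have $w_h\le c_h^2/4$, with equality for all $h$ at $m=H/2$. By (c), it remains to treat $\beta>0$. With $Z=e^{\beta v}$,
$$\beta^2\sigma_1^2(v)=(Z-1)(e^{\beta H}-Z)/Z^2\le e^{\beta H}/4,$$
which gives the upper bound. For the lower bound take $Z=2$, so that $m=1/\beta$, and take $\rho=h-1$, $y=u(H-c_h/2)$ and $q=m/y$. The inequality $u(x-t)\le e^{-\beta t}u(x)$ gives $\sigma_h^2\ge(1-e^{-\beta c_h/2})^2e^{\beta H}/(4\beta^2)$. Sum over $h$, using $\sum_{c\ge1}e^{-\beta c/2}\le2/\beta$. ∎

Parts (a) and (b) give
$$\Sigma_\beta(v)\asymp H\,(1-e^{-\beta v})(e^{\beta(H-v)}-1)/\beta^2.$$
So the exponential cost is governed by $H-V^*$ for a risk-seeking agent and by $V^*$ for a risk-averse one. By (c), their worst cases coincide exactly.

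### 4.2 Cascading Structure

In the rest of this section the MDP may have an extra absorbing state $\dagger$ that pays nothing. It may occur as a next state, but it is excluded from sums over current states and triples.

Let $\mu_h^\pi(s)$ and $\mu^\pi(z)$ be the visit probabilities of $\pi$, extended linearly to mixtures. Split the return as $R=R_{<h}+R_{\ge h}$ and put
$$\nu_h(s)=\mathbb E_\pi\big[e^{\beta R_{<h}}\mathbb 1\{s_h=s\}\big].$$
Let $Y_h(s)$ and $T_h(s)$ be the mean and variance of $u(R_{\ge h})$ under $\pi$, started from $s_h=s$. For $z=(h,s,\pi_h(s))$ and $r=r(z,s')$, define
$$\psi(z,s')=u(r)+e^{\beta r}Y_{h+1}(s')-Y_h(s),\qquad g^\pi(z,s')=\nu_h(s)\,\psi(z,s').$$
Set $g^\pi=0$ on all other triples. The vector $g^\pi$ is the centered gradient of $J^\pi$ with respect to the transition probabilities. By (3), $\psi(z,\cdot)$ has mean zero under $P_z$. Moreover $e^{\beta R_{<h}}\psi$ is a difference of two numbers in $[0,U]$, so
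$$|g^\pi(z,s')|\le U\mu^\pi(z).\tag{6}$$

Suppose a mixture $p$ visits every triple that $\pi$ visits. Summing over the triples and states visited by $\pi$, define
$$\|g^\pi\|_p^2=\sum_z\frac{\sum_{s'}P_z(s')g^\pi(z,s')^2}{\mu^p(z)},\qquad
I_h(\pi,p)=\sum_s\left[\frac{\mu_h^\pi(s)}{\mu^p(h,s,\pi_h(s))}-\frac{\mu_h^\pi(s)}{\mu_h^p(s)}\right].$$
The first quantity measures the difficulty of evaluating $\pi$ from episodes of $p$. The second measures the coverage that $p$ loses through its choice of actions at step $h$. Every term of $I_h$ is nonnegative.

**Fact 2.** *We have $\|g^\pi\|_p^2\le w_1(J^\pi)+\sum_hw_h(J^\pi)\,I_h(\pi,p)$. In particular, $\|g^\pi\|_\pi^2\le w_1(J^\pi)$.*

*Proof.* Write $z=(h,s,\pi_h(s))$. The law of total variance gives
$$\sum_{s'}P_z(s')\psi(z,s')^2=T_h(s)-\sum_{s'}P_z(s')e^{2\beta r(z,s')}T_{h+1}(s').\tag{7}$$
We also have $\nu_{h+1}(s')=\sum_s\nu_h(s)P_z(s')e^{\beta r(z,s')}$ and $\mu^p_{h+1}(s')\ge\sum_s\mu^p(z)P_z(s')$. By Cauchy–Schwarz,
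$$\frac{\nu_{h+1}(s')^2}{\mu_{h+1}^p(s')}\le\sum_s\frac{\nu_h(s)^2}{\mu^p(z)}P_z(s')e^{2\beta r(z,s')}.$$
Multiply (7) by $\nu_h(s)^2/\mu^p(z)$, sum over $s$ and $h$, and apply this inequality. The result is
$$\|g^\pi\|_p^2\le T_1(s_1)+\sum_{h,s}\nu_h(s)^2T_h(s)\left[\frac1{\mu^p(z)}-\frac1{\mu_h^p(s)}\right].$$

It remains to show that $\nu_h(s)^2T_h(s)\le\mu_h^\pi(s)\,w_h(J^\pi)$. The case $h=1$ of this inequality also bounds $T_1(s_1)$. Define a gamble by
$$q=\mu_h^\pi(s),\qquad u(\rho)=\mathbb E_\pi[u(R_{<h})\mid s_h=s],\qquad y=\mathbb E_\pi[u(R)\mid s_h=s].$$
Then $\nu_h(s)=qe^{\beta\rho}$. The Markov property and (3) give $y=u(\rho)+e^{\beta\rho}Y_h(s)$. The gamble is compatible with $J^\pi$ because $0\le u(R)\le U$.

Since $u(R_{\ge h})\in[0,u(c_h)]$, we have $T_h(s)\le Y_h(s)(u(c_h)-Y_h(s))$. Hence
$$\nu_h(s)^2T_h(s)\le q^2(y-x_-)(x_+-y)\le q\,w_h(J^\pi).\qquad∎$$

### 4.3 The Conditional Barrier

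The quantities $I_h$ are, up to constants, the directional derivatives of one function. Fix a nonempty set $\Pi'\subseteq\Pi$, scores $f:\Pi'\to\mathbb R$ extended linearly to mixtures, and weights $\lambda_h>0$.

Call a triple *live* if some policy in $\Pi'$ visits it with positive probability. Call $(h,s)$ *branching* if it has at least two live actions. For a mixture $p$ on $\Pi'$, let
$$F(p)=f(p)+\sum_{(h,s)\text{ branching}}\lambda_h\Big[\sum_{a\text{ live}}\log\mu^p(h,s,a)-\log\mu_h^p(s)\Big],\tag{8}$$
with $F(p)=-\infty$ if one of these probabilities vanishes. The last logarithm is what turns $A$ into $A-1$.

**Fact 3.** *The function $F$ has a maximizer. Every maximizer $p$ visits all live triples, and for all $\pi\in\Pi'$,*
$$f(\pi)-f(p)+\sum_h\lambda_hI_h(\pi,p)\le(A-1)\Big(\lambda_1+S\sum_{h\ge2}\lambda_h\Big).$$

*Proof.* Each bracket in (8) is at most $\min_{a\text{ live}}\log\mu^p(h,s,a)$, and $F$ is finite at the uniform mixture. So a maximizer exists and visits all live triples at branching pairs. Every state that $\Pi'$ reaches at step $h+1$ has a live predecessor. Induction on $h$ therefore shows that $p$ visits the remaining live triples too.

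The derivative of $F$ at $p$ in the direction of $\pi$ is nonpositive. At a branching pair with $A'$ live actions, the bracket has derivative
$$\frac{\mu_h^\pi(s)}{\mu^p(h,s,\pi_h(s))}-\frac{\mu_h^\pi(s)}{\mu_h^p(s)}-(A'-1),$$
where both fractions are read as zero if $\mu_h^\pi(s)=0$. Non-branching pairs contribute nothing to $I_h$. Finally, only one state occurs at step 1. ∎

## 5 Algorithms

Our algorithm first spends a small share of its episodes discarding poor policies and building a reference MDP. It then explores with the barrier (8), using values linearized around that reference.

The reference MDP retains only frequently observed transitions $(z,s')$, which we call *kept*. The *record* of an episode consists of its steps up to and including its first transition that is not kept.

> **Algorithm 1: Reference$(\Pi',n,t)$**
>
> Set $\varepsilon=(t/n)^{1/6}$. For $h=1,\dots,H$ and each triple $z$ at step $h$:
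>
> 1. Choose $\pi\in\Pi'$ that maximizes the probability of visiting $z$ under the layers of $P^0$ built so far. Play it for $n$ new episodes.
> 2. Let $N(z)$ and $N(z,s')$ count the recorded visits and transitions in these episodes.
> 3. Keep $(z,s')$ if $N(z,s')\ge\varepsilon^4n$. In that case set $P_z^0(s')=N(z,s')/N(z)$ and store the observed reward.
> 4. Send the remaining mass of $P^0_z$ to $\dagger$, with reward zero.

From now on, $\mu$, $g^\pi$, $\|\cdot\|_p$, $I_h$ and $F$ are computed in the reference MDP, and $J_0^\pi$ is the expected utility of $\pi$ there. The symbols $P$ and $J^\pi$ refer to the true MDP. A product $g^\pi\cdot e$ is summed over kept transitions. The confidence radius of a policy is
$$\operatorname{rad}(\pi)=10^4\Big(D\sqrt{w_1(J_0^\pi)}\,\varepsilon^3+UD^4\varepsilon^4\Big).$$
The main algorithm uses the parameters
$$\ell=\log(10D^2/\delta),\qquad\zeta=(\ell/K)^{1/14},\qquad\theta=\max\{\ell^{-1/4},\zeta\}.$$

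> **Algorithm 2: Risk-Sensitive Barrier Tracking**
>
> Let $n$ be the largest power of 4 with $n\le\theta^2K$, and set $\Pi'=\Pi$. Stop as soon as $K$ episodes have been played.
>
> 1. **Screening.** For $j=\log_4n,\dots,1,0$, call Reference$(\Pi',4^{-j}n,\ell+j)$. After each call, delete from $\Pi'$ every $\pi$ with
> $$J_0^\pi+\operatorname{rad}(\pi)<\max_{\pi'\in\Pi'}\big(J_0^{\pi'}-\operatorname{rad}(\pi')\big).$$
> 2. **Tuning.** Freeze $P^0$, $N$, $\varepsilon$ and the kept transitions of the last call. Set $\widehat P=P^0$ and
> $$W_h=\max_{\pi\in\Pi'}w_h(J_0^\pi)+U^2\varepsilon^3,\quad\Gamma=S(A-1)\sum_hW_h,\quad\gamma=\sqrt{\frac{2\ell}{K\Gamma}},\quad\lambda_h=\frac{\gamma W_h}2.$$
> 3. **Tracking.** In each remaining episode $k$:
>    - Let $p_k$ maximize (8) with scores $f_k(\pi)=J_0^\pi+g^\pi\cdot(\widehat P-P^0)$. Play $\pi^k\sim p_k$.
>    - For each recorded step $(z,s')$, update the kept coordinates of $\widehat P_z$, if there are any, by
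>    $$\widehat P_z\leftarrow(1-\alpha_z)\widehat P_z+\alpha_z\mathbb 1_{s'},\qquad\alpha_z=1/(\theta N(z)).$$
>    Then clip each kept coordinate to lie between $(1-5\varepsilon)P_z^0$ and $(1+5\varepsilon)P_z^0$.

The step sizes do not decay, so the estimator forgets old data. This prevents one unlucky stretch of observations from being paid for repeatedly.

## 6 Main Results

### 6.1 Regret Upper Bounds

**Theorem 1.** *For every $\beta\in\mathbb R$, $K\ge1$, $\delta\in(0,1)$ and every MDP, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\frac{\mathcal R(K)}{\sqrt{K\ell}}\le\big(\sqrt{S(A-1)}+1\big)\sqrt{2\Sigma_\beta(V^*)}+\frac{CD^3\sigma_1(V^*)}{\ell^{1/4}}+CD^8e^{2|\beta|H}\Big(\frac\ell K\Big)^{1/14}.$$
*The same bound holds with $\mathcal R(K)$ replaced by $K(V^*-V^{\bar p})$, where $\bar p$ is the uniform mixture of $\pi^1,\dots,\pi^K$.*

The proof is in Appendix B. In the high-confidence limit, the last two terms vanish uniformly over MDPs, and $\ell/\log(1/\delta)\to1$. The algorithm does not need to know $V^*$.

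The algorithm also has logarithmic regret on each fixed MDP. In the high-confidence limit its regret is $O(\log(K/\delta))$ with probability at least $1-\delta$, with a constant that depends on the MDP. This is shown at the end of Appendix B.2.

### 6.2 Regret Lower Bounds

**Theorem 2.** *For every $\tau\in(0,1)$ there is a constant $C_\tau$ with the following property. Let $S\ge C_\tau$, $H\ge C_\tau\log S$, $A\ge2$, $\beta\in\mathbb R$ and $v\in(0,H)$. In the high-confidence limit, for all large $K$ and every algorithm, there is an MDP with $V^*=v+o(1)$ on which*
$$\mathbb P\Big(\mathcal R(K)\ge(1-\tau)\sqrt{2S(A-1)\Sigma_\beta(v)K\log(1/\delta)}\Big)>\delta.$$
*The same statement holds with $\mathcal R(K)$ replaced by $K(V^*-V^p)$, where $p$ is a mixture returned after $K$ episodes. Both statements hold even if the rewards are known.*

The proof is in Appendix C. Theorems 1 and 2 match at every $v$, and maximizing over $v$ gives our main conclusion.

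**Corollary 1 (exact minimax constant).** *For every $\tau\in(0,1)$ there is a constant $C_\tau$ such that the following holds for all $S\ge C_\tau$, $H\ge C_\tau\log S$, $A\ge2$ and $\beta\in\mathbb R$. In the high-confidence limit, every limit point of*
$$\frac{\mathcal R^*(K,\delta)}{\sqrt{2S(A-1)\Sigma_\beta^*K\log(1/\delta)}}\qquad\text{and of}\qquad\frac{K\,\mathcal G^*(K,\delta)}{\sqrt{2S(A-1)\Sigma_\beta^*K\log(1/\delta)}}$$
*lies in $[1-\tau,1+\tau]$.*

*Proof.* Theorem 1 bounds the limit points above by $1+(S(A-1))^{-1/2}$. For the lower bound, apply Theorem 2 at a maximizer of $\Sigma_\beta$. It lies in $(0,H)$ because $\Sigma_\beta$ vanishes exactly at the endpoints. ∎

Fact 1(d) now gives the formulas in (2). In terms of sample complexity, finding an $\epsilon$-optimal mixture takes $2S(A-1)\Sigma_\beta^*\log(1/\delta)/\epsilon^2$ episodes to first order. At $\beta=0$ this is
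$$\frac{S(A-1)H^3\log(1/\delta)}{6\epsilon^2}.$$
Thus, in this regime, an agent that may explore for free has no first-order advantage over one that pays for every episode.

### 6.3 A Unified Framework

One argument covers all $\beta$, and it rests on three lemmas. For a vector $e$ indexed by kept transitions, write
$$\|e_z\|_z^2=\sum_{s':\,(z,s')\text{ kept}}\frac{e_z(s')^2}{P_z^0(s')}.$$
Cauchy–Schwarz gives
$$|g^\pi\cdot e|\le\|g^\pi\|_p\Big(\sum_z\mu^p(z)\|e_z\|_z^2\Big)^{1/2}.\tag{9}$$

The first lemma justifies the linearization. It needs no lower bound on transition probabilities.

**Lemma 1.** *With probability at least $1-2D^2e^{-t}$, a call to Reference$(\Pi',n,t)$ satisfies $|J^\pi-J_0^\pi|\le\operatorname{rad}(\pi)$ for all $\pi\in\Pi'$. If $\varepsilon\le1/(10H)$, then on the same event, for all $\pi\in\Pi'$:*

(a) *$|P_z(s')/P_z^0(s')-1|\le5\varepsilon$ for every kept transition;*

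(b) *$N(z)\|P_z-P_z^0\|_z^2\le25St$ and $n\mu^\pi(z)\le8N(z)$ for every $z$ with a kept transition;*

(c) *$|J^\pi-J_0^\pi-g^\pi\cdot(P-P^0)|\le200UD^2\varepsilon^4$.*

Let $\mathsf G$ be the event that these conclusions hold in every call. Summing over $j$ gives $\mathbb P(\mathsf G)\ge1-4D^2e^{-\ell}$. Write $\Delta^\pi=J^*-J^\pi$, and let $\varepsilon_j$ be the value of $\varepsilon$ in call $j$.

**Lemma 2.** *On $\mathsf G$, the policy $\pi^*$ is never deleted, and every policy in the input of call $j$ satisfies*
$$\Delta^\pi\lesssim D\sqrt{w_1(J^*)}\,\varepsilon_j^3+UD^4\varepsilon_j^4\qquad\text{and}\qquad\Delta^\pi\lesssim UD^4\varepsilon_j^3.$$

For a tracking episode $k$, let $\mathcal E_k=\sum_z\mu^{p_k}(z)\|\widehat P_z-P_z\|_z^2$, with $\widehat P$ taken at the start of the episode.

**Lemma 3.** *Suppose $H\zeta^2$ is at most a sufficiently small universal constant. Given any screening outcome in $\mathsf G$, with probability at least $1-e^{-\ell}$,*
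$$\sum_k\mathcal E_k\le2\ell\,(1+CD^2\theta).$$

Facts 2 and 3 bound the main part of the utility lost in episode $k$ by $\gamma\Gamma/2+\mathcal E_k/(2\gamma)$. By Lemma 3 these terms sum to about $\gamma\Gamma K/2+\ell/\gamma=\sqrt{2\Gamma K\ell}$, which is the sharp constant.

## 7 Conclusion

We have determined the leading constant of the high-confidence minimax regret and sample complexity of tabular RL under the entropic risk measure, for every risk parameter including zero. The constant is a sum of cascaded variances. It is attained by a conditional barrier combined with an estimator that forgets.

Three questions remain open. The first is whether a polynomial-time algorithm attains the constant. The second is how small $\delta$ must be: our error term is negligible only once $\log(1/\delta)$ exceeds a polynomial in $HSA$. The third is the constant for expected regret.

## Appendix A. Additional Definitions

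Write $n_j=4^{-j}n$, so that $\varepsilon_j^6=(\ell+j)/n_j$. In the tracking phase $\varepsilon=\varepsilon_0$. For the analysis we let screening run to completion even if the $K$ episodes end earlier. This can only increase the regret.

When $\zeta\le1$ we have $\theta\le1$. The bounds $\theta^2K/4<n\le\theta^2K$ then give
$$\varepsilon\le2\zeta^2,\qquad K\varepsilon^4\le16\zeta\sqrt{K\ell},\qquad\frac K{\theta n}\le4\theta^{-3}\le4\theta\ell,\qquad\theta\ell\ge1.\tag{10}$$
Summing geometrically decaying series gives
$$\sum_jn_j\varepsilon_j^3\lesssim\sqrt{n\ell}\le\theta\sqrt{K\ell},\qquad\sum_jn_j\varepsilon_j^4\lesssim n\varepsilon^4\lesssim\zeta\sqrt{K\ell}.\tag{11}$$

For a given call, the *truncated MDP* is the true MDP with every transition that is not kept redirected to $\dagger$, with reward zero. A bar marks its quantities. A policy $\pi$ produces a recorded visit to $z$ with probability $\bar\mu^\pi(z)$.

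## Appendix B. Proofs of Upper Bounds

### B.1 Proof of Lemma 1

If $\varepsilon>1/(10H)$, then $\operatorname{rad}(\pi)\ge U$ and there is nothing to prove. Assume $\varepsilon\le1/(10H)$.

There are at most $D(S+1)\le D^2$ counts. Each is binomial given the history before its batch of episodes. By Lemma 4 in Appendix D, with probability at least $1-2D^2e^{-t}$, every count $X$ and its conditional mean $\mathbb EX$ satisfy
$$|\sqrt X-\sqrt{\mathbb EX}|\le\sqrt t,\qquad\text{and hence}\qquad\mathbb EX\le2X+2t.$$
We work on this event.

**Kept transitions.** Since $\mathbb EN(z,s')=P_z(s')\,\mathbb EN(z)$, we have
$$\big|\sqrt{N(z,s')}-\sqrt{N(z)P_z(s')}\big|\le2\sqrt t.$$
For a kept transition, $t/N(z,s')\le\varepsilon^2$. Dividing by $\sqrt{N(z,s')}$ shows that $\sqrt{P_z(s')/P_z^0(s')}$ is within $2\sqrt{t/N(z,s')}\le1/5$ of one. Therefore
$$|P_z(s')/P_z^0(s')-1|\le5\sqrt{t/N(z,s')}\le5\varepsilon.$$
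This proves (a). Squaring, multiplying by $N(z,s')$ and summing over $s'$ proves the first half of (b).

Multiplying (a) along paths of kept transitions shows that, away from $\dagger$,
$$\bar\mu^\pi/\mu^\pi\quad\text{and}\quad\bar\nu_h/\nu_h\quad\text{lie in }[1-5H\varepsilon,\,1+10H\varepsilon]\subseteq[\tfrac12,2].\tag{12}$$
In each ratio the numerator and denominator vanish together.

Let $b(z)=\max_{\pi\in\Pi'}\mu^\pi(z)$. By (12) and the choice of policy in Algorithm 1,
$$nb(z)\le2\,\mathbb EN(z)\le4N(z)+4t.$$
If $z$ has a kept transition, then $N(z)\ge\varepsilon^4n\ge t$. This proves the second half of (b). The two halves together give
$$\sum_z\mu^\pi(z)\|P_z-P_z^0\|_z^2\le200DS\varepsilon^6.\tag{13}$$

**Other transitions.** If $(z,s')$ is not kept, then $nb(z)P_z(s')\le4N(z,s')+4t\le8\varepsilon^4n$. We conclude that
$$b(z)\bar P_z(\dagger)\le8S\varepsilon^4,\qquad b(z)P_z^0(\dagger)\le8S\varepsilon^4.\tag{14}$$
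If $z$ has no kept transition, the second inequality coincides with the first. Otherwise it follows from $nb(z)\le8N(z)$ and $N(z)P_z^0(\dagger)\le S\varepsilon^4n$.

Couple the true and truncated MDPs until the first transition that is not kept. By (12) and (14),
$$|J^\pi-\bar J^\pi|\le16UDS\varepsilon^4.$$

**Linearization.** With $Y_h$ and $\psi$ computed in the reference MDP, put $\Xi_h=u(R_{<h})+e^{\beta R_{<h}}Y_h(s_h)$. Then $\Xi_1=J_0^\pi$, $\Xi_{H+1}=u(R)$ and $\Xi_{h+1}-\Xi_h=e^{\beta R_{<h}}\psi(z_h,s_{h+1})$. Take expectations in the truncated MDP. Since $\psi(z,\cdot)$ has mean zero under $P_z^0$,
$$\bar J^\pi-J_0^\pi=\sum_{z=(h,s,\pi_h(s))}\bar\nu_h(s)\sum_{s'}(\bar P_z-P_z^0)(s')\,\psi(z,s').$$
By (6), (12) and (14), the terms with $s'=\dagger$ total at most $32UDS\varepsilon^4$ in absolute value. Replacing $\bar\nu_h$ by $\nu_h$ in the other terms turns their sum into $g^\pi\cdot(P-P^0)$. By (6), (12), (13) and Cauchy–Schwarz, this replacement costs at most
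$$10H\varepsilon U\sum_z\mu^\pi(z)\|P_z-P_z^0\|_z\le10H\varepsilon U\sqrt{200HDS}\,\varepsilon^3\le150UD^2\varepsilon^4.$$
Adding the three errors proves (c).

Finally, (9) with $p=\pi$, Fact 2 and (13) give $|g^\pi\cdot(P-P^0)|\le15D\sqrt{w_1(J_0^\pi)}\,\varepsilon^3$. With (c), this proves $|J^\pi-J_0^\pi|\le\operatorname{rad}(\pi)$. ∎

### B.2 Proof of Lemma 2

On $\mathsf G$ all confidence intervals are valid, so $\pi^*$ survives. Consider a call with parameter $\varepsilon$, and put $G=D\sqrt{w_1(J^*)}\,\varepsilon^3+UD^4\varepsilon^4$. We claim that every survivor has $\Delta^\pi\lesssim G$. This is trivial if $\varepsilon\ge1$, so assume $\varepsilon<1$.

By Fact 1(a), $w_1(J_0^\pi)\le w_1(J^*)+U(\Delta^\pi+\operatorname{rad}(\pi))$. The AM–GM inequality then gives
$$\operatorname{rad}(\pi)\le CG+\tfrac15\big(\Delta^\pi+\operatorname{rad}(\pi)\big),\qquad\text{so}\qquad\operatorname{rad}(\pi)\le CG+\tfrac14\Delta^\pi.$$
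A survivor satisfies $\Delta^\pi\le2\operatorname{rad}(\pi)+2\operatorname{rad}(\pi^*)\le CG+\Delta^\pi/2$, which proves the claim.

The first call has $\varepsilon_j\ge1$. The input of every later call $j$ survived call $j+1$, and $\varepsilon_{j+1}^6\le8\varepsilon_j^6$. This proves the first bound. The second follows from it when $\varepsilon_j\le1$, and from $\Delta^\pi\le U$ otherwise. ∎

**Logarithmic regret on a fixed MDP.** Let $\Delta_0$ be the smallest positive value of $\Delta^\pi$. (If there is none, the regret is zero.) By Lemma 2, a suboptimal policy can be played in call $j$ only if $n_j\lesssim(UD^4/\Delta_0)^2(\ell+\log K)$. Such calls use $O(\ell+\log K)$ episodes in total. In the high-confidence limit $\varepsilon_0\to0$, so eventually only optimal policies enter the tracking phase.

### B.3 Proof of Lemma 3

By (10), $H\varepsilon$ is small, so all parts of Lemma 1 apply. We ignore triples without a kept transition.

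Let $e_z=\widehat P_z-P_z$ on the kept coordinates. By Lemma 1(a), $P_z$ lies in the clipping box. Hence clipping cannot increase $\|e_z\|_z$, and $|e_z(s')|\le10\varepsilon P_z^0(s')$ at all times. For a kept transition, (10) gives
$$\alpha_z\le\frac{\alpha_z}{P_z^0(s')}=\frac1{\theta N(z,s')}\le\frac{\varepsilon^2}{\theta\ell}\le\varepsilon^2.\tag{15}$$

At a recorded step $(z,s')$, let $\xi=\mathbb 1_{s'}-P_z$ on the kept coordinates. Before clipping, the new error is $(1-\alpha_z)e_z+\alpha_z\xi$. Given the past and the visit to $z$, we have $\mathbb E\xi=0$. By Lemma 1(a),
$$\mathbb E\langle e_z,\xi\rangle_z^2\le(1+5\varepsilon)\|e_z\|_z^2,\qquad\mathbb E\|\xi\|_z^2\le2S,$$
where $\langle\cdot,\cdot\rangle_z$ is the inner product of $\|\cdot\|_z$.

Define the potential $\Phi=\sum_z\|e_z\|_z^2/(2\alpha_z)$. An episode visits each triple at most once. Expanding the square shows that one episode increases $\Phi$ by at most $X=-X_1+X_2+X_3$, where, summing over recorded steps,
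$$X_1=\sum\Big(1-\frac{\alpha_z}2\Big)\|e_z\|_z^2,\qquad X_2=\sum(1-\alpha_z)\langle e_z,\xi\rangle_z,\qquad X_3=\sum\frac{\alpha_z}2\|\xi\|_z^2.$$
The clipping bound and (15) give $0\le X_1,X_3\le CH\varepsilon^2$ and $|X_2|\le CH\varepsilon$. Thus $X^2\le X_2^2+CH\varepsilon(X_1+X_3)$. Using $e^X\le1+X+\frac12X^2e^{|X|}$, we obtain
$$e^X\le1-(1-CH\varepsilon)X_1+X_2+\tfrac12(1+CH\varepsilon)X_2^2+2X_3.$$

Take expectations given the history before episode $k$. The terms of $X_2$ are martingale differences. Therefore (12) and Lemma 1(b) give
$$\mathbb EX_1\ge(1-CH\varepsilon)\mathcal E_k,\qquad\mathbb EX_2=0,\qquad\mathbb EX_2^2\le(1+CH\varepsilon)\mathcal E_k,\qquad\mathbb EX_3\le\frac{16DS}{\theta n}.$$
It follows that
$$\mathbb Ee^X\le\exp\Big(-\big(\tfrac12-CH\varepsilon\big)\mathcal E_k+\frac{32D^2}{\theta n}\Big).$$
So the process
$$\exp\Big(\Phi+\sum_k\Big[\big(\tfrac12-CH\varepsilon\big)\mathcal E_k-\frac{32D^2}{\theta n}\Big]\Big),$$
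with the sum taken over completed tracking episodes, is a nonnegative supermartingale. By Lemma 1(b), the initial potential is at most $13D^2\theta\ell$. Markov's inequality, $\Phi\ge0$ and (10) now give, with probability at least $1-e^{-\ell}$,
$$\big(\tfrac12-CH\varepsilon\big)\sum_k\mathcal E_k\le\ell+CD^2\theta\ell.$$
Since $H\varepsilon$ is small and at most $2D\theta$, the lemma follows. ∎

### B.4 Proof of Theorem 1

Suppose first that $H\zeta^2$ exceeds the constant in Lemma 3. Then the last term of the theorem, multiplied by $\sqrt{K\ell}$, is at least $CD^8\zeta^8K\ge HK$, and the bound is trivial. Otherwise, work on $\mathsf G$.

**Screening.** Call $j$ uses $Dn_j$ episodes. By Lemma 2 and (11), the sum of $\Delta^{\pi^k}$ over screening is at most
$$C\sqrt{K\ell}\,\big(D^2\theta\sqrt{w_1(J^*)}+UD^5\zeta\big).\tag{16}$$

**Tracking.** Fix an episode and write $p=p_k$ and $e=\widehat P-P$. Lemma 1(c) gives
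$$\mathbb E_{\pi\sim p}\Delta^\pi\le f_k(\pi^*)-f_k(p)+|g^{\pi^*}\cdot e|+\mathbb E_{\pi\sim p}|g^\pi\cdot e|+400UD^2\varepsilon^4.$$
Apply (9), AM–GM and Fact 2 in the reference MDP. Since $\pi^*\in\Pi'$,
$$|g^{\pi^*}\cdot e|\le\frac\gamma2\|g^{\pi^*}\|_p^2+\frac{\mathcal E_k}{2\gamma}\le\lambda_1+\sum_h\lambda_hI_h(\pi^*,p)+\frac{\mathcal E_k}{2\gamma}.$$
Next apply (9) with each $\pi$ as its own mixture. Fact 2 and Jensen's inequality give $\mathbb E_{\pi\sim p}|g^\pi\cdot e|\le\sqrt{W_1\mathcal E_k}$. By Fact 3 and $A\le S(A-1)$, we arrive at
$$\mathbb E_{\pi\sim p_k}\Delta^\pi\le\frac{\gamma\Gamma}2+\frac{\mathcal E_k}{2\gamma}+\sqrt{W_1\mathcal E_k}+400UD^2\varepsilon^4.$$

Sum over $k$ and apply Lemma 3. By Lemma 2, each $\Delta^{\pi^k}$ lies in $[0,CUD^4\varepsilon^3]$. By the Azuma–Hoeffding inequality, their sum exceeds the sum of their conditional means by at most $CUD^4\varepsilon^3\sqrt{K\ell}$, except with probability $e^{-\ell}$. Using (10), the tracking phase contributes at most
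$$\big(\sqrt\Gamma+\sqrt{W_1}\big)\sqrt{2K\ell}\,(1+CD^2\theta)+CUD^4\zeta\sqrt{K\ell}.\tag{17}$$
The total failure probability is at most $(4D^2+2)e^{-\ell}\le\delta$.

Lemmas 1 and 2 give $|J_0^\pi-J^*|\lesssim UD^4\varepsilon^3$ on $\Pi'$. Hence $W_h\le w_h(J^*)+CU^2D^4\varepsilon^3$ by Fact 1(a). Add (16) and (17), and use $w_h\le w_1\le U^2$ and $\theta\le\ell^{-1/4}+\zeta$. This yields
$$\frac{\sum_k\Delta^{\pi^k}}{\sqrt{K\ell}}\le\big(\sqrt{S(A-1)}+1\big)\sqrt{2\sum_hw_h(J^*)}+\frac{CD^3\sqrt{w_1(J^*)}}{\ell^{1/4}}+CUD^5\zeta.\tag{18}$$

**From utility to value.** The derivative of $u^{-1}$ at $J^*$ is $e^{-\beta V^*}$. Its second derivative on $[0,U]$ is at least $-\beta_+$, where $\beta_+=\max\{\beta,0\}$. So every policy or mixture with utility gap $\Delta$ has value gap at most
$$e^{-\beta V^*}\Delta+\beta_+\Delta^2.\tag{19}$$
For a policy in the input of call $j$, Lemma 2 gives $(\Delta^\pi/U)^2\le(\Delta^\pi/U)^{4/3}\lesssim D^6\varepsilon_j^4$. By (10) and (11),
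$$\sum_k(\Delta^{\pi^k})^2\lesssim U^2D^7\zeta\sqrt{K\ell}.$$
Finally, $e^{-\beta V^*}U\le He^{|\beta|H}$ and $\beta_+U^2\le He^{2|\beta|H}$. Summing (19) and inserting (18) proves the regret bound.

The utility gap of $\bar p$ is the average of the $\Delta^{\pi^k}$, and its square is at most the average of their squares. So (19) gives the same bound for $K(V^*-V^{\bar p})$. ∎

## Appendix C. Lower Bounds

We prove Theorem 2 with $C\tau$ in place of $\tau$, for small $\tau$. This suffices. Put $m=u(v)$. We construct an MDP in which every policy has expected utility $m$, and then improve one gamble slightly.

### C.1 The Construction

The MDP has $B$ *segments* with end times $t_1<\dots<t_B\le H$, to be chosen in Section C.2. Put
$$h_0=\lceil\log_2B\rceil,\qquad t_0=h_0+1,\qquad d=\lceil\log_2S\rceil,\qquad S'=S-3B-2.$$
We will have $t_i-t_{i-1}>d$ for every $i\in[B]$.

**The gambles.** The first $h_0$ steps are used to choose a segment, which slightly shrinks the range of possible returns. To account for this, let $\kappa=1-h_0/H$ and $\phi(x)=v+\kappa(x-v)$.

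For segment $i$, take a gamble $(q,\rho,y)$ that attains $w_{t_i}(m)>0$, and define
$$x_i^-=u(\phi(\rho)),\qquad x_i^+=u(\phi(\rho+c_{t_i})),\qquad y_i=u(\phi(u^{-1}(y))),$$
$$q_i=\min\Big\{1,\ \frac{m-u(\phi(0))}{y_i-u(\phi(0))},\ \frac{u(\phi(H))-m}{u(\phi(H))-y_i}\Big\},\qquad p_i=\frac{y_i-x_i^-}{x_i^+-x_i^-}\in(0,1).$$
The map $\phi$ fixes $v$ and moves each point of $[0,H]$ by at most $h_0$. It therefore multiplies every difference $u(x')-u(x)$ by a factor in $[\kappa e^{-|\beta|h_0},\kappa e^{|\beta|h_0}]$. Comparing with (4) and (5) gives
$$\omega_i:=q_i\,p_i(1-p_i)(x_i^+-x_i^-)^2\ge\kappa^2e^{-4|\beta|h_0}\,w_{t_i}(m).\tag{20}$$

**States.** There are two absorbing states, *top* and *bottom*. Each segment has a *waiting* state and absorbing *win* and *lose* states. The other $S'$ states form a *field*, which the segments use at disjoint times.

**Transitions.**

1. In steps $1,\dots,h_0$, the agent descends a deterministic binary tree to the waiting state of a segment $i$ of its choice. If $B=1$, it starts there.
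2. At step $t_0$, whatever the action, it stays in that state with probability $q_i$. Otherwise it moves to top or bottom, with probabilities specified below.
3. If it stays, it waits until step $t_{i-1}+1$. It then descends a deterministic binary tree of depth $d$ inside the field, to a field state of its choice.
4. At steps $t_{i-1}+d+1,\dots,t_i$, each field state has $A-1$ *gamble actions* and one action that stays in place. At step $t_i$ the staying action is a gamble action too. A gamble action leads to the segment's win state with probability $p_i$, and otherwise to its lose state.

Surplus actions in the trees duplicate existing ones.

**Rewards.** Each of the first $h_0$ steps pays $v/H$, for a total of $\phi(0)$. Afterwards, a transition into top pays 1 and a transition into bottom pays 0. These two outcomes have returns $\phi(H)$ and $\phi(0)$.

At a step $h>h_0$, a transition into a state of segment $i$ pays a base reward $b_h^i$. We take $b_h^i\in[0,1]$ for $h<t_i$ and $b_h^i\in[0,1-\kappa]$ for $h\ge t_i$, with $\sum_hb_h^i=\kappa\rho$. This is possible because the upper limits sum to $\kappa(t_i-1)\ge\kappa\rho$. At steps $h\ge t_i$, a transition into the win state pays an additional $\kappa$. Losing and winning then have utilities $x_i^-$ and $x_i^+$.

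By the definition of $q_i$, the remaining probability $1-q_i$ can be split between top and bottom so that the overall expected utility is $m$. Call the resulting MDP $M_\circ$.

Every policy in $\Pi$ designates exactly one gamble action. If that action is in segment $i$, the policy reaches it with probability $q_i$. For a gamble action $j$ in segment $i$, write $\omega(j)=\omega_i$. Then
$$\Omega:=\sum_j\omega(j)\ge S'(A-1)\sum_{i\in[B]}(t_i-t_{i-1}-d)\,\omega_i.\tag{21}$$

### C.2 Choice of the Segments

We show that, for $C_\tau$ large enough,
$$\Omega\ge(1-C\tau)\,S(A-1)\sum_hw_h(m).\tag{22}$$

**Case 1: $|\beta|H\ge\tau^{-3}$.** Take $B=1$ and $t_1=\lceil(1-\tau)H\rceil$. Then $h_0=0$ and $c_{t_1}\ge\tau H$.

Suppose $\beta>0$, and consider gambles at step $t_1$ with $\rho=t_1-1$. They have $x_+=U$ and $x_-\le e^{-\beta c_{t_1}}U\le\tau^2U$. Choosing $y=\max\{m,\tau U\}$ and $q=m/y$ gives
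$$w_{t_1}(m)\ge m(1-x_-/y)(U-y)\ge(1-\tau)^2w_1(m).$$
Fact 1(c) gives the same conclusion for $\beta<0$. Since $\sum_hw_h\le Hw_1$, the bounds (20) and (21) imply (22).

**Case 2: $|\beta|H<\tau^{-3}$.** Take $B=\lceil1/\tau\rceil$, $L=\lfloor(H-t_0)/B\rfloor$ and $t_i=t_0+iL$. For large $C_\tau$ we have
$$\kappa^2e^{-4|\beta|h_0}\ge1-\tau,\qquad S'\ge(1-\tau)S,\qquad d\le\tau L,\qquad B\le L,\qquad t_1\le2\tau H.$$
Since $H-t_B<B\le L$, parts (a) and (b) of Fact 1 give
$$L\sum_iw_{t_i}(m)\ge\sum_{h\ge t_1}w_h(m)\ge\sum_hw_h(m)-2\tau Hw_1(m)\ge(1-64\tau)\sum_hw_h(m).$$
Again (20) and (21) imply (22).

### C.3 Proof of Theorem 2

Let $\eta=(S')^{-1/3}$, which is at most $\tau$ for large $C_\tau$, and set
$$x=(1-2\eta)\sqrt{2\Omega\log(1/\delta)/K}.$$
In the high-confidence limit, $x\to0$.

For a gamble action $j$ in segment $i$, let $M_j$ be $M_\circ$ with the winning probability of $j$ raised by $x/(q_i(x_i^+-x_i^-))$. This is a valid MDP for large $K$. In $M_j$, policies that designate $j$ have expected utility $m+x$, and all others have $m$. In particular, $V^*=v+o(1)$.

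Let $\mathbb P_\circ$ and $\mathbb P_j$ be the laws of the interaction, and let $N_j$ count the episodes whose policy designates $j$. The chain rule for relative entropy and the second-order expansion of the Bernoulli divergence give
$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_j)=(1+o(1))\,\mathbb E_\circ[N_j]\,\frac{x^2}{2\omega(j)},$$
uniformly over $j$ and over algorithms.

Suppose the algorithm returns a mixture $p$, and let $F_j$ be its mass on policies that designate $j$. Since $\sum_jN_j=K$ and $\sum_jF_j=1$, some $j$ satisfies
$$\mathbb E_\circ[N_j/K+\eta F_j]\le(1+\eta)\,\omega(j)/\Omega.$$
Each segment has at least $S'$ gamble actions, so $\omega(j)/\Omega\le\eta^3$. Hence $\mathbb E_\circ F_j\le2\eta^2$, and the event $E=\{F_j\le\eta\}$ has $\mathbb P_\circ(E)\ge1-2\eta$. Moreover,
$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_j)\le(1+\eta+o(1))(1-2\eta)^2\log(1/\delta).$$
Since $(1+\eta)(1-2\eta)<1$ and $\delta\to0$, Lemma 5 gives, for all large $K$,
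$$\log\frac1{\mathbb P_j(E)}\le\frac{\mathrm{KL}(\mathbb P_\circ\|\mathbb P_j)+\log2}{1-2\eta}<\log\frac1\delta.$$
Thus $\mathbb P_j(E)>\delta$.

On $E$ we have $J^*-J^p\ge(1-\eta)x$, and so
$$K(V^*-V^p)\ge(1-\eta-o(1))\,e^{-\beta v}Kx.$$
By (22), for large $K$ the right side is at least $(1-C\tau)\sqrt{2S(A-1)\Sigma_\beta(v)K\log(1/\delta)}$.

For regret, apply the same argument with $p$ equal to the uniform mixture of the policies played. On $E$, at least $(1-\eta)K$ episodes each lose $u^{-1}(m+x)-v=(1+o(1))e^{-\beta v}x$. This gives the same bound for $\mathcal R(K)$. ∎

## Appendix D. Auxiliary Lemmas

Both lemmas are standard.

**Lemma 4.** *If $X$ is binomial with mean $m$, then $\mathbb P(|\sqrt X-\sqrt m|>\sqrt t)\le2e^{-t}$ for all $t>0$.*

*Proof.* We may assume $m>0$. We have $\mathbb Ee^{\lambda X}\le\exp(m(e^\lambda-1))$ for all real $\lambda$. So the Chernoff bound for either tail beyond $x$ is $\exp(-[x\log(x/m)-x+m])$. Since $x\log(x/m)=-2x\log\sqrt{m/x}\ge2x-2\sqrt{xm}$, the bracket is at least $(\sqrt x-\sqrt m)^2$. ∎

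**Lemma 5.** *For probability measures $\mathbb P,\mathbb Q$ and any event $E$, we have $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log(1/\mathbb Q(E))-\log2$.*

*Proof.* Apply the data-processing inequality to the indicator of $E$, and bound the binary entropy by $\log2$. ∎
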